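\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Sharper distributed pursuit algorithms for unknown and changing gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A team of $k$ cops walks in the dark on a connected graph with $n>k$ vertices, chasing a gambler whose location on each turn is drawn from a probability distribution. The cops take their initial positions first, in view of the gambler, and may then share secret random choices. We bound the largest expected capture time over all such graphs, under optimal play, for three kinds of gambler:
\begin{itemize}
\item unknown gambler: it lies between $\frac{4n}{3k}-11$ and $\frac{5n}{3k}+12$, where Geneson's upper bound was $3.94n/k+1.16$;
\item known changing gambler: it equals $\frac nk+\lfloor\frac{n}{k+1}\rfloor$ up to an additive error less than $2$, where Geneson's upper bound was $6.33n/k+3.17$;
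\item unknown changing gambler: it is $\Theta(\frac nk\log\frac nk)$ for $n\ge 2k$.
\end{itemize}
\end{abstract}

\section{Introduction}

Komarov and Winkler \cite{KW} introduced the gambler as a model for a hostile packet that a program must intercept while moving through linked ports. Geneson \cite{G1} extended their game to $k$ cops on a connected $n$-vertex graph. We assume throughout that $1\le k<n$.

The cops select initial positions, which they occupy on turn $1$. Between turns each cop crosses at most one edge, and several cops may share a vertex. After seeing the initial positions, the gambler selects a distribution $p$ on the vertices, and their location on each turn is an independent sample from $p$. A \emph{changing} gambler selects a separate distribution for each turn. The gambler is \emph{known} if the selection is then revealed to the cops and \emph{unknown} otherwise. Neither side sees the other during play, and the cops may share random choices that are hidden from the gambler. The \emph{capture time} is the first turn on which the gambler is at a vertex occupied by a cop.

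For one cop, the expected capture time under optimal play is $n$ against the known gambler \cite{KW}. Against the unknown gambler, the upper bound of about $1.97n$ in \cite{KW} was lowered to about $1.95n$ in \cite{G2}, and cycles give a lower bound of about $1.082n$ \cite{K}. For $k$ cops, Geneson \cite{G1} proved upper bounds of $3.94n/k+1.16$ for the unknown gambler and $6.33n/k+3.17$ for the known changing gambler. He asked for the maximum possible expected capture time against each of these, and against the unknown changing gambler. His method covers the graph by connected sectors. It was refined in \cite{GQST,G3} to bound the \emph{throttling number}, which is the minimum over $k$ of $k$ plus the expected capture time. For the unknown gambler, the best earlier throttling bound that we know of is $3.7131\sqrt n$ for large $n$ \cite{G3}.

In Section \ref{prep}, we give two ways to share a graph almost equally among the cops, avoiding the factor of $2$ that connected sectors can lose. In Section \ref{unk}, we prove that $k$ cops catch the unknown gambler in expected time at most $\frac{5n}{3k}+12$. This improves the bound of \cite{G1} whenever $n\ge5k$, and it lowers the throttling bound to $2.582\sqrt n+O(1)$. We do not determine the optimal coefficient of $n/k$, but we show that it is at least $4/3$ for every $k$.

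In Section \ref{kc}, we answer Geneson's question for the known changing gambler to within two turns, for all $n>k$: the maximum is at least $\frac nk+\lfloor\frac n{k+1}\rfloor$ and less than $\frac nk+\lfloor\frac n{k+1}\rfloor+2$. In Section \ref{uc}, we adapt arguments for the hunter and rabbit game \cite{A,B} to show that the maximum for the unknown changing gambler has order $\frac nk\log\frac nk$ when $n\ge2k$.

\section{Sectors and routes for the cops}\label{prep}

Against the known changing gambler we use sectors that need not be connected. Without the restriction on their sizes, the next lemma is the covering bound of Meir and Moon \cite{MM}.

\begin{lem}\label{sectors}
Let $r=\lfloor n/(k+1)\rfloor$ and $M=\lceil n/k\rceil$. The vertices of a connected $n$-vertex graph can be partitioned into $k$ possibly empty sectors, each having at most $M$ vertices and lying in a ball of radius $r$.
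\end{lem}

\begin{proof}
We have $M\ge r+1$, since $n/k>r$. We prove the following by induction on $j\ge1$: if a tree $T$ has at most $(j+1)(r+1)-1$ vertices and $U\subseteq V(T)$ has $|U|\le jM$, then $U$ can be partitioned into $j$ sets of size at most $M$, each lying in a ball of radius $r$ in $T$. The lemma is the case where $j=k$, $T$ is a spanning tree, and $U=V(T)$.

If $T$ has diameter at most $2r$, then one ball contains $T$ and the statement is immediate. This includes the case $j=1$. Otherwise, root $T$ at one end of a longest path, and let $s$ be the vertex of that path at distance $r$ from the other end. Let $D$ consist of $s$ and its descendants, and let $B$ be the ball of radius $r$ around $s$. Then $|D|\ge r+1$. The ball $B$ contains $D$ and $r$ proper ancestors of $s$, so $|B|\ge2r+1$.

Delete vertices of $D$ one at a time, deepest first, until $M$ vertices of $U$ have been deleted or $D$ is exhausted. At least $r+1$ vertices are deleted, so what remains is a tree $T'$ with at most $j(r+1)-1$ vertices. Form a set $S$ from the deleted vertices of $U$, and add further vertices of $U\cap B$ until $|S|=M$ or $S=U\cap B$. In the first case $|U\setminus S|\le(j-1)M$. In the second case
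\[
|U\setminus S|\le|V(T)|-|B|\le(j-1)(r+1)\le(j-1)M.
\]
Take $S$ as one set and apply the inductive hypothesis to $T'$ and $U\setminus S$.
\end{proof}

Against the unknown gambler we divide a single tour among the cops, an idea familiar from vehicle routing \cite{FHK}. Root a spanning tree, and call a vertex a \emph{leaf} if it has no children and \emph{internal} otherwise. The \emph{tour} consists of one step of waiting at the root, followed by the $2n-2$ steps of a depth first search. The \emph{detour} of a leaf is the pair of consecutive steps to the leaf and back. For each internal vertex $v$ we mark two steps that end at $v$. Its \emph{entry} is the first such step, and its \emph{return} is the step back from its first child. An entry never belongs to a detour.

Cut the tour after step $\lfloor i(2n-1)/k\rfloor$ for each $1\le i<k$, postponing by one step any cut that would split a detour. This gives $k$ \emph{routes} of at most $\lceil2n/k\rceil+1$ steps each. Their starting vertices form a multiset of \emph{homes}. Since the tour is closed, their final vertices form the same multiset.

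A \emph{round} of $R$ turns is a family of $k$ walks with $R$ positions each, waiting allowed, whose first positions and last positions both form the multiset of homes. Because the cops are interchangeable, they can play any sequence of rounds, and they can play each one forward or in reverse.

Two cops at the same vertex on the same turn get only one chance of capture. The next lemma shows that two spare turns are enough to correct for this at the marked steps.

\begin{lem}\label{round}
Suppose that some detours are removed and the others are lengthened by waiting at their leaves, so that every route has at most $Q$ steps. Then there is a round of $Q+3$ turns that carries out the modified routes and occupies each internal vertex on at least one turn, and on at least two different turns if its return was not removed.
\end{lem}

\begin{proof}
For an internal vertex, consider the interval of the original tour from its entry to its return. It consists of these two steps and the search of the subtree of the first child. Hence any two such intervals are nested or disjoint, and they have no common endpoint.

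Call a pair $i<j$ a \emph{link} if some vertex has its entry in route $i$ and its return in route $j$. There are no links $(i',j)$ and $(i,j')$ with $i'<i<j<j'$, since the corresponding intervals would cross. Assign the link $(i,j)$ to cop $i$ if $j$ is the largest index linked to $i$, and to cop $j$ otherwise. In the latter case, $i$ must be the smallest index linked to $j$. Thus each cop is assigned at most two links.

Let cop $i$ follow modified route $i$, subject to one rule. If the entry and the return of a vertex $v$ are performed on the same turn, then the two cops involved form a link, and the cop assigned to that link stays at $v$ for one extra turn. This gives every internal vertex the required number of turns.

The vertices with entry in route $i$ and return in route $j>i$ have nested intervals, so cops $i$ and $j$ perform their marked steps in opposite orders. Whatever delays occur, the two marked steps can therefore be simultaneous for at most one of these vertices. So each cop is delayed at most twice. Including the turn at the starting vertex, each cop needs at most $Q+3$ turns, and cops that finish early wait.
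\end{proof}

\section{Unknown gambler}\label{unk}

The cop in \cite{KW} spends two turns at every leaf, and the cop in \cite{G2} does so at a random set of leaves. We pay for the extra turns by skipping other leaves, so that the routes keep almost the same length.

List the leaves in the order of the tour and group them into consecutive triples. If necessary, complete the last triple with dummy leaves, which have probability $0$ and no detours. The cops start at the homes and play rounds in pairs. Before each pair, they choose one \emph{late} member of each triple, uniformly and independently, and call the other two \emph{early}.
\begin{itemize}
\item In the first round, they spend two turns at each early leaf and remove the detours of the late leaves.
\item In the second round, they spend five turns at each late leaf and remove the detours of the early leaves.
\end{itemize}

The detours of a full triple change in length by $+1,+1,-2$ in the first round and by $-2,-2,+4$ in the second, in some order. Within a route these changes cancel, except in at most two partial triples, each of which adds at most $4$ steps. So Lemma \ref{round} supplies rounds of
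\[
R=\lceil2n/k\rceil+12
\]
turns. As in \cite{KW,G1}, an independent fair coin decides whether each round is played forward or in reverse. All cops use the same coin.

\begin{lem}\label{evade}
Let $q_1$ be the probability that the gambler evades the first round of a pair, and let $q_2$ be the probability that the gambler evades both rounds. For every distribution $p$, we have $3q_1+4q_2\le1$.
\end{lem}

\begin{proof}
On a turn when the cops occupy a set $C$, the gambler evades them with probability $1-\sum_{v\in C}p_v\le\prod_{v\in C}(1-p_v)$. So if each vertex $v$ is occupied on at least $N_v$ turns, the probability of evasion is at most $\prod_v(1-p_v)^{N_v}$.

When a leaf is the first child of its parent, call the parent its \emph{partner}. Only a partner can have its return removed, so Lemma \ref{round} guarantees the following numbers of turns.
\begin{center}
\begin{tabular}{l|c|c}
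 & first round & both rounds\\ \hline
early leaf & 2 & 2\\
late leaf & 0 & 5\\
partner of an early leaf & 2 & 3\\
partner of a late leaf & 1 & 3\\
any other vertex & 2 & 4
\end{tabular}
\end{center}
Let $W$ be the set of vertices in the last row. Consider a leaf $\ell$ of probability $x$ whose partner has probability $z$, where $z=0$ if there is no partner. Put $y=1-x$ and $w=1-z$. Together, the leaf and its partner contribute a factor $a$ to the product if the leaf is early and a factor $b$ if it is late. For the first round $a=w^2y^2\le b=w$, and for both rounds $a=w^3y^2\ge b=w^3y^5$.

In either case, the numbers $\delta_i=(b_i-a_i)/3$ for the three members of a triple are all nonnegative or all nonpositive. Hence
\begin{multline*}
\prod_{i=1}^3\frac{2a_i+b_i}{3}-\frac{b_1a_2a_3+a_1b_2a_3+a_1a_2b_3}{3}\\
=\delta_1\delta_2(a_3+\delta_3)+\delta_1\delta_3a_2+\delta_2\delta_3a_1\ge0.
\end{multline*}
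The subtracted term is the expected contribution of the triple. Since different triples are independent, we obtain
\[
q_1\le\prod_\ell F_\ell\prod_{v\in W}e^{-2p_v},\qquad
q_2\le\prod_\ell H_\ell\prod_{v\in W}e^{-4p_v},
\]
where $F_\ell=w(1+2wy^2)/3$ and $H_\ell=w^3y^2(2+y^3)/3$. Put $\kappa=2y^2/(1+2y^2)$, so that $1+2wy^2=(1+2y^2)(1-\kappa z)$. Then
\begin{equation}\label{FH}
F_\ell\le\frac{1+2y^2}{3}\,e^{-(1+\kappa)z},\qquad
H_\ell\le\frac{y^2(2+y^3)}{3}\,e^{-3z}.
\end{equation}

We have $y^2\le e^{-2x-x^2}$ and $(2+y^3)/3\le1-x+x^2\le e^{-x+x^2}$, so $H_\ell\le e^{-3(x+z)}$. If $x\le1/2$, then $\kappa\ge1/3$ and
\[
\frac{1+2y^2}{3}=1-\frac{4x}3+\frac{2x^2}3\le1-\frac{4x}3+\frac{8x^2}9-\frac{32x^3}{81}\le e^{-4x/3},
\]
so $F_\ell\le e^{-4(x+z)/3}$. Therefore, if every leaf has probability at most $1/2$, then $q_1\le e^{-4/3}<0.264$ and $q_2\le e^{-3}<0.05$, which gives $3q_1+4q_2<1$.

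Now suppose that some leaf has probability $x>1/2$, and let $y$ and $\kappa$ refer to this leaf. The other vertices have total probability $y<1/2$, and $1+\kappa<4/3$. Using \eqref{FH} for this leaf and the preceding paragraph for all other leaves, we get
\[
3q_1\le(1+2y^2)e^{-(1+\kappa)y},\qquad 4q_2\le\tfrac43y^2(2+y^3)e^{-3y}.
\]
The inequality $\ln(1+u)\le u/\sqrt{1+u}$ for $u\ge0$ gives
\[
\ln(1+2y^2)\le y\sqrt{2\kappa}\le y\left(\tfrac12+\kappa\right).
\]
Thus $3q_1\le e^{-y/2}\le1-y/2+y^2/8\le1-7y/16$. Also $2+y^3\le17/8$ and $ye^{-3y}\le1/(3e)$, so $4q_2\le17y/(18e)\le7y/16$. Adding the two bounds finishes the proof.
\end{proof}

\begin{thm}\label{unknown}
On every connected graph with $n>k$ vertices, $k$ cops can catch the unknown gambler in expected time at most $\frac{5n}{3k}+12$.
\end{thm}

\begin{proof}
Different pairs of rounds use independent choices. The gambler therefore evades the first $2i$ rounds with probability $q_2^i$, and the first $2i+1$ rounds with probability $q_1q_2^i$. By Lemma \ref{evade}, the expected number of unsuccessful rounds is $(q_1+q_2)/(1-q_2)\le1/3$.

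The gambler's locations are independent and identically distributed. So we may attach a sample from $p$ to each turn of each forward round, and let the coin decide only the order in which these turns are played. The first successful round is then independent of the coins. If turn $t$ of its forward version gives a capture, then turn $R+1-t$ of its reverse does too. Hence at most $(R+1)/2$ turns of that round are used on average. Since $R<2n/k+13$, the expected capture time is at most
\[
\frac R3+\frac{R+1}2<\frac{5n}{3k}+12.\qedhere
\]
\end{proof}

\begin{cor}
The throttling number for the unknown gambler on a connected $n$-vertex graph is at most $2\sqrt{5n/3}+13<2.582\sqrt n+13$.
\end{cor}

\begin{proof}
For $n\ge4$, apply Theorem \ref{unknown} with $k=\lceil\sqrt{5n/3}\rceil<n$. For smaller $n$, put a cop on every vertex.
\end{proof}

The cops can always ignore information, so this also improves the bound of $\frac{\sqrt{42}}2\sqrt n+O(1)$ in \cite{G3} for a gambler who is observed once before the game. Next we show that the coefficient in Theorem \ref{unknown} is within a factor $5/4$ of optimal.

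\begin{lem}\label{star}
On the star with $n>k$ vertices, the expected capture time for the unknown gambler against $k$ cops is at least $\frac{4n}{3k}-11$.
\end{lem}

\begin{proof}
Put $m=(n-1)/k$. The gambler picks independent uniform leaves $u,v$ and gives each probability $1/2$, adding the probabilities if $u=v$. Fix the walks of the cops, and let $N_u$ count the turns among the first $t$ on which $u$ is occupied. The probability that $u$ and $v$ are occupied simultaneously on one of these turns is at most $t/m^2$. If they are not, the gambler survives $t$ turns with probability $2^{-N_u-N_v}$.

A stay of $j\ge1$ consecutive turns by one cop at a leaf reduces $\sum_u2^{-N_u}$ by at most $1-2^{-j}\le(j+1)/4$. Successive stays by the same cop are separated by a turn at the center, so the mean of $2^{-N_u}$ over the leaves is at least $1-(t+1)/(4m)$. Thus the expected capture time is at least
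\[
\sum_{t=0}^{\lfloor4m\rfloor-1}\left(\Big(1-\frac{t+1}{4m}\Big)^2-\frac t{m^2}\right)\ge\frac{4m}3-1-8\ge\frac{4n}{3k}-11.\qedhere
\]
\end{proof}

\section{Known changing gambler}\label{kc}

In this section the cops keep their random positions independent, and they keep the expected number of cops at every vertex from falling too low. Fix a real number $M\ge n/k$. Call distributions $\pi_1,\ldots,\pi_k$ on the vertices \emph{$M$-dense} if $\sum_i\pi_i(u)\ge1/M$ for every vertex $u$. Conditioning on a miss empties one vertex, but one move is enough to refill it.

\begin{lem}\label{refill}
Let $\pi_1,\ldots,\pi_k$ be $M$-dense on a connected $n$-vertex graph, and let $v$ be a vertex with $\pi_i(v)<1$ for all $i$. Suppose that the cops have independent positions, with cop $i$ distributed as $\pi_i$ conditioned on avoiding $v$. Then they can make one random move after which their positions are independent and have $M$-dense distributions.
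\end{lem}

\begin{proof}
Let $d(u)$ be the expected number of cops at $u$ before the move. Then $d(v)=0$. For $u\ne v$, the conditioning does not decrease $\pi_i(u)$, so $d(u)\ge1/M$. Moreover,
\[
\sum_{u\ne v}\Big(d(u)-\frac1M\Big)=k-\frac{n-1}M\ge\frac1M.
\]
We can therefore choose numbers $s(u)$ for $u\ne v$, with $0\le s(u)\le d(u)-1/M$, whose sum is $1/M$.

Root a spanning tree at $v$. For $u\ne v$, let $f(u)$ be the sum of $s$ over $u$ and its descendants, so that $f(u)\le1/M\le d(u)$. Each cop at $u$ moves to the parent of $u$ with probability $f(u)/d(u)$ and otherwise stays. These choices are made independently, so the positions remain independent. The expected number of cops at $v$ becomes $1/M$, and at $u\ne v$ it becomes
\[
d(u)-f(u)+\sum_{c\text{ child of }u}f(c)=d(u)-s(u)\ge\frac1M.\qedhere
\]
\end{proof}

\begin{lem}\label{chase}
Let $M\ge n/k$. Suppose that the cops can arrange for their positions on turn $t_0$ to be independent with $M$-dense distributions. Then they can catch the known changing gambler in expected time at most $t_0+M$.
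\end{lem}

\begin{proof}
Disregard captures before turn $t_0$, which can only increase the capture time. First consider an auxiliary game in which the gambler's location is reported to the cops after each unsuccessful turn from $t_0$ onward.

The cops maintain the following invariant: conditioned on the misses and reports so far, their positions are independent with $M$-dense distributions $\pi_1,\ldots,\pi_k$, which they can compute. The gambler's next location is independent of these positions. Given that it is $v$, the probability of a miss is
\begin{equation}\label{miss}
\prod_i(1-\pi_i(v))\le\frac1{\prod_i(1+\pi_i(v))}\le\frac1{1+1/M}=1-\frac1{M+1}.
\end{equation}
A miss at $v$ is the event that every cop avoids $v$. Conditioning on it preserves independence, so Lemma \ref{refill} restores the invariant for the next turn. By \eqref{miss}, the expected capture time in the auxiliary game is at most $(t_0-1)+(M+1)$.

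In the real game, the cops produce their own reports. After an unsuccessful turn on which they occupy a set $C$, they draw a vertex from the gambler's distribution for that turn, conditioned on lying outside $C$. Given all their positions and reports so far and the miss, this vertex has the same distribution as the true location. The gambler's later locations are independent of both. Hence the positions, reports and capture time have the same joint distribution as in the auxiliary game.
\end{proof}

This strategy needs no knowledge of the future: the cops use each distribution only after its turn has been played.

\begin{thm}\label{changing}
For $n>k$, the maximum over connected $n$-vertex graphs of the expected capture time for the known changing gambler against $k$ cops is at least
\[
\frac nk+\Big\lfloor\frac n{k+1}\Big\rfloor
\qquad\text{and at most}\qquad
\Big\lceil\frac nk\Big\rceil+\Big\lfloor\frac n{k+1}\Big\rfloor+1.
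\]
For $k=1$ it is exactly $n+\lfloor n/2\rfloor$.
\end{thm}

\begin{proof}
Let $r=\lfloor n/(k+1)\rfloor\ge1$ and $M=\lceil n/k\rceil$, and take the sectors from Lemma \ref{sectors}. Cop $i$ starts at the center of a ball of radius $r$ containing sector $i$. Independently of the others, this cop walks to a uniformly random vertex of the sector and waits there until turn $r+1$. A cop with an empty sector stays in place. The distributions on turn $r+1$ are $M$-dense, so Lemma \ref{chase} gives the upper bound $r+1+M$. When $k=1$, the left side of \eqref{miss} is at most $1-1/n$, and the same proof gives $r+n$.

For the lower bound, take $k+1$ disjoint paths with $r$ vertices each, called legs, and join their first vertices in a path. Attach the remaining $n-(k+1)r$ vertices to one of these first vertices. Some leg contains no cop initially, and its last vertex is at distance at least $r$ from every cop. The gambler stays there safely on turns $1,\ldots,r$ and uses the uniform distribution afterwards. Each later turn gives a capture with conditional probability at most $k/n$, so the expected capture time is at least $r+n/k$.
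\end{proof}

For graphs of diameter $d$, an upper bound of $1+dn/k$ was given in \cite{G1}. Lemma \ref{chase} shows that distance only has an additive cost.

\begin{cor}
On a connected graph with $n>k$ vertices and radius $\rho$, the expected capture time for the known changing gambler against $k$ cops is between $n/k$ and $n/k+\rho+1$.
\end{cor}

\begin{proof}
The uniform distribution gives the lower bound. For the upper bound, all cops start at a center and walk to independent uniform vertices. Apply Lemma \ref{chase} with $M=n/k$ and $t_0=\rho+1$.
\end{proof}

\section{Unknown changing gambler}\label{uc}

An unknown changing gambler can follow any secret sequence of vertices, so it is the unrestricted rabbit of Adler, R\"acke, Sivadasan, Sohler and V\"ocking \cite{A}. They proved that one hunter walking on a cycle of length $L$ has a randomized strategy that meets every fixed sequence of vertices in expected time $O(L\log L)$. Prescribing the hunter's initial position adds at most $L$ turns. Our upper bound is a reduction to this result. Our lower bound is the heavy-tailed rabbit argument of \cite{A,B}, applied over about $n/k$ turns at a time.

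\begin{thm}\label{rabbit}
For $n\ge2k$, the maximum over connected $n$-vertex graphs of the expected capture time for the unknown changing gambler against $k$ cops is $\Theta(\frac nk\log\frac nk)$, with absolute implied constants.
\end{thm}

\begin{proof}
Let $L=\lceil2n/k\rceil$. Add waiting steps to the tour from Section \ref{prep} to get a closed walk $(w_a)$ indexed by the integers modulo $kL$. For each vertex $v$, fix an index $a(v)$ with $w_{a(v)}=v$. Simulate the hunter on a cycle of length $L$, lift the hunter's walk to a walk $(h_t)$ on the integers, and put cop $i$ at $w_{h_t+iL}$ on turn $t$. If the gambler is at $g_t$ and $h_t\equiv a(g_t)\pmod L$, then some cop is at $g_t$. So the expected capture time is $O(L\log L)$.

For the lower bound, use the cycle $\mathbb Z/n\mathbb Z$ and put $m=\lfloor n/k\rfloor\ge2$. Let $Y_1$ be uniform on $\mathbb R/n\mathbb Z$, obtain $Y_2,Y_3,\ldots$ by adding independent standard Cauchy increments, and put $g_t=\lfloor Y_t\rfloor$. Fix the walk $(c_t)$ of one cop, and call $t$ a meeting if $g_t=c_t$. Each $g_t$ is uniform, so the expected number of meetings $t\le2m$ is $2m/n$.

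Condition on $Y_1,\ldots,Y_s$, where $s\le m$ is the first meeting. For $j\ge1$, there is a meeting at $s+j$ if the sum of the next $j$ increments lies in a certain interval of length $1$ inside $[-j-1,j+1]$. This sum has density $j/(\pi(j^2+x^2))$, which is at least $1/(5\pi j)$ on that interval. Summing over $j\le m$, the conditional expected number of meetings by time $2m$ is at least $(\ln m)/(5\pi)$. Hence a meeting by time $m$ has probability at most $10\pi m/(n\ln m)$. The probability that any of the $k$ cops has one is at most $q=10\pi/\ln m$.

The gambler follows an independent copy of $g_1,\ldots,g_m$ in each block of $m$ turns. For $m$ above an absolute constant we have $q\le1/2$, and the expected capture time is at least $m(1/q-1)=\Omega(m\log m)$. For smaller $m$ it is enough that the capture time is at least $1$.
\end{proof}

The following questions remain.

\begin{enumerate}
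\item What is the optimal coefficient of $n/k$ for the unknown gambler as $n/k$ grows, and does it depend on $k$? Theorem \ref{unknown} and Lemma \ref{star} place it between $4/3$ and $5/3$.

\item Is the lower bound in Theorem \ref{changing} exact for every $k$, as it is for $k=1$?
\end{enumerate}

\end{document}
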